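\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\algo}{\widehat f}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ehat}{\operatorname{hat}}

\title{Large Errors of Optimally Tuned Laplace Interpolation\\ are Factorially Rare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rakhlin and Zhai proved that, in fixed dimension $d$, no bandwidth makes Laplace kernel interpolation consistent for the squared loss. We extend this lower bound to the zero-one loss and find its sharp size. For uniform inputs and labels flipped with probability $\eta$, the least limiting excess error over all bandwidths, including data-dependent ones, is asymptotic to $\frac{e\eta(1-2\eta)}{2-2\eta}\frac{L^{d-1}}{(d-1)!}$ as $d\to\infty$, where $L=\log\frac{2-2\eta}{1-2\eta}$. In regression, a similar formula gives the least measure of the set where the error exceeds a fixed level.
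\end{abstract}

\section{Introduction}

When an interpolating predictor is inconsistent, how often is it actually wrong? We study this question for
\[
\algo_c=\operatorname{argmin}\{\|f\|_c:\ f(X_i)=Y_i,\ i=1,\dots,n\},
\]
where $\|\cdot\|_c$ is the RKHS norm of the Laplace kernel $e^{-c|x-x'|}$ on $\R^d$. Rakhlin and Zhai \cite{RZ} showed, for odd $d$, that with high probability the squared error of $\algo_c$ exceeds an unspecified constant $\Omega_d(1)$, simultaneously for all $c$. In experiments, however, the sign of $\algo_c$ is close to Bayes optimal even with noisy labels \cite{BMM}.

The lower bound has since been extended to other Sobolev spaces \cite{Buchholz}, to periodic kernels \cite{BBP}, to approximate interpolation \cite{Haas}, and to continuous regression losses \cite{Karhadkar}. This work leaves two issues open. The first is the zero-one loss, which \cite{Karhadkar} lists as future work. A lower bound for regression does not settle it, since an interpolant can classify consistently while failing at regression \cite{Muthukumar}. The second is the dependence on $d$, which the existing technique does not readily give \cite{Haas}. For the squared loss and a fixed bandwidth, a non-rigorous calculation predicts the order $1/d$ \cite{Mallinar}. For classification, the closest result we know concerns a different method: under a hard margin condition, simplicial interpolation has limiting excess error at most $e^{-\Omega(d)}$ \cite{BHM}.

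The bandwidth matters for both issues. For large $c$, the argument of \cite{RZ} shows that $\algo_c$ is too small, which does not affect its sign. For small $c$, it starts by assuming that $\algo_c$ is bounded in $L^2$, which a good classifier need not be. In between there is a narrow window, near $c=(d/e)n^{1/d}$ on the unit ball, in which $\algo_c$ turns out to classify far more accurately than any exponential bound suggests.

Informally, we prove that the sign of $\algo_c$ is inconsistent in every dimension for every choice of $c$, and that under random label flips, for large $n$,
\[
\inf_{c>0}\ \big(\text{excess classification error of }\algo_c\big)\ \asymp\ \frac{L^{d}}{(d-1)!},
\]
with an explicit leading constant. So the theorem of \cite{RZ} does extend to classification, but the best possible constant is factorially small.

\section{Main Theorems}

Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ copies of $(X,Y)$, where $X$ has law $\mathcal P$ with a bounded density $\rho$. Put $f_0(x)=\E[Y\mid X=x]$. \emph{With high probability} means with probability tending to one as $n\to\infty$, with $d$ and the distribution fixed. For labels $\pm1$, the excess error of $\operatorname{sign}f$ is
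\[
\mathcal E(f)=\int|f_0|\,\one\{f_0f\le0\}\,d\mathcal P .
\]
Our lower bounds count only points where $f_0f<0$, so the treatment of ties does not matter.

\begin{thm}\label{thm:all}
Let $d\ge1$ and $Y\in\{\pm1\}$. Let $A$ be a measurable set on which $\rho\ge\kappa\|\rho\|_\infty>0$ and $|f_0|\ge\tau>0$, and suppose that $q=\Prob(X\in A,\ Yf_0(X)<0)>0$. With high probability,
\[
\forall c>0,\qquad \mathcal E(\algo_c)\ge\frac{\tau\kappa q}{6}\Big(\frac{q^4}{10^6d}\Big)^d .
\]
\end{thm}

Such a set $A$ exists whenever $\Prob(0<|f_0(X)|<1)>0$. In the next two theorems, $X$ is uniform on a measurable set $\Omega$ of finite positive volume, for instance the unit ball.

\begin{thm}\label{thm:class}
Fix $\eta\in(0,\frac12)$. Let $s:\Omega\to\{\pm1\}$ be measurable, and let $Y$ be $s(X)$ flipped independently with probability $\eta$. Put
\[
L=\log\frac{2-2\eta}{1-2\eta},\qquad
\Gamma_d=\frac{e\,\eta(1-2\eta)}{2-2\eta}\cdot\frac{L^{d-1}}{(d-1)!}.
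\]
There are $d_0$ and $\epsilon_d\to0$, depending only on $\eta$, such that for $d\ge d_0$, with high probability,
\[
(1-\epsilon_d)\Gamma_d\le\inf_{c>0}\mathcal E(\algo_c)\le(1+\epsilon_d)\Gamma_d .
\]
\end{thm}

The third theorem uses the noise model of \cite{RZ}.

\begin{thm}\label{thm:reg}
Fix $t,q\in(0,1)$ and $H>1$. Let $Y=f_0(X)+\xi$, where $\xi$ is an independent uniform sign, $|f_0|\le H-1$, and $\mathcal P(|f_0|\ge t+q)\ge q$. Put
\[
\Gamma_d'=\frac{1-t}{t}\cdot\frac{(\log\frac1t)^{d-1}}{(d-1)!}\cdot\min_{z>0}\ z\,\E\cosh\frac{f_0(X)}{z}.
\]
There are $d_0$ and $\epsilon_d\to0$, depending only on $t,q,H$, such that for $d\ge d_0$, with high probability,
\[
(1-\epsilon_d)\Gamma'_d\le\inf_{c>0}\mathcal P\big(|\algo_c-f_0|>t\big)\le(1+\epsilon_d)\Gamma'_d .
\]
\end{thm}

\begin{remark}
The lower bounds cover bandwidths chosen from the data, while the upper bounds are attained by deterministic ones. Theorem~\ref{thm:reg} needs some condition on the signal, because $c\to\infty$ gives loss zero when $\|f_0\|_\infty<t$. The theorem shows that an argument which only counts the points where the error is comparable to the noise cannot give more than a factorially small constant. We take $n\to\infty$ before $d\to\infty$ and do not quantify how large $n$ must be.
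\end{remark}

The proofs use the following quantities, where $\omega_d$ is the volume of the unit ball:
\[
r_i=\min_{j\ne i}|X_i-X_j|,\qquad h=(n\omega_d\|\rho\|_\infty)^{-1/d},\qquad
\mu=\frac{d!}{(ch)^d},\qquad p(r)=\frac{\mu r^d}{d!}.
\]
A ball of radius $rh$ contains at most $r^d$ sample points on average. For uniform inputs, $\mu=\frac n{|\Omega|}\int e^{-c|z|}dz$ is the kernel mass seen from an interior point, and $p(r)$ is the mean number of sample points within distance $r/c$ of it. The upper bound of Theorem~\ref{thm:class} is attained at
\[
\mu=\mu_*:=\frac{d}{(2-2\eta)L}.
\]

\section{Proof}

\subsection{Outline}

\begin{enumerate}[(i)]
\item For small $c$, the increments of any function in a random direction are almost symmetrically distributed. A Rademacher bound transfers this symmetry to the sample, so noisy labels persist on part of a ball around their points.
\item For large $c$, the term belonging to $X_i$ dominates $\algo_c$ near most points $X_i$.
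\item In between, $\algo_c$ is close to $\frac{\mu}{1+\mu}f_0$ plus a single spike at the nearest sample point. The main difficulty is to show that this approximation fails with probability much smaller than $1/d!$.
\item Increasing $\mu$ makes the spikes wider but reduces the shrinkage of $f_0$. The two effects balance at $\mu\asymp d$.
\end{enumerate}

In the four propositions below, $d\ge2$ and $|Y|\le1$.

\begin{prop}[First method]\label{prop:wide}
Let $\zeta=\zeta(X,Y)\in\{-1,0,1\}$ and $q=\Prob(\zeta\ne0)>0$. Fix $b\ge8\sqrt d$ and $\epsilon\in(0,1]$. Let $U$ be uniform on the ball $B(0,rh)$, where $r=10^{-4}\epsilon^2q^2/b$. With high probability, for all $c\le b/h$,
\[
\frac1n\sum_{i:\,\zeta_i\ne0}\Prob_U\Big(\zeta_i\big(\algo_c(X_i+U)-Y_i\big)>-\epsilon\Big)\ge\frac q3 .
\]
\end{prop}

\begin{prop}[Second method]\label{prop:narrow}
Fix $q\in(0,1]$. With high probability, for every $c\ge100d/(q^2h)$, all but $0.26qn$ indices $i$ satisfy
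\[
\big|e^{c|u|}\algo_c(X_i+u)-Y_i\big|<1\qquad\text{for all }|u|\le qh/32 .
\]
\end{prop}

In the remaining two propositions, $X$ is uniform on $\Omega$, $B\ge2$ is a constant, and $d\ge d_0(B)$. Given $x$, let $(X_{(1)},Y_{(1)})$ be the sample nearest to $x$, and define
\[
m=\frac{\mu}{1+\mu}f_0(x),\qquad R=c|X_{(1)}-x|,\qquad
\Delta=\algo_c(x)-m-(Y_{(1)}-m)e^{-R}.
\]

\begin{prop}[Third method]\label{prop:spike}
For almost every $x\in\Omega$ and every fixed $\mu\in[B^{-d},B^d]$:
\begin{enumerate}[(a)]
\item $\limsup_n\Prob(|\Delta|>d^{-2})\le1/d$;
\item $\limsup_n\Prob(|\Delta|>d^{-2},\ R\le r)\le p(r)/d$ for every $r\in[1/d,\log^2d]$;
\item if $1\le\mu\le d^2$, then $\limsup_n\Prob(|\Delta|>d^{-2})\le d^{-3d/2}$.
\end{enumerate}
\end{prop}

The factor $\mu/(1+\mu)$ reflects the implicit regularization of \cite{LR}, and the splitting into a simple part and a spiky part is familiar from \cite{BMR}. What is needed here is the very small failure probability in (c).

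\begin{prop}[Uniformity]\label{prop:unif}
Let $\psi(x,v)\in[0,1]$ be measurable, and Lipschitz in $v$ uniformly in $x$. Put $\mathcal R(\mu)=\int\psi(x,\algo_c(x))\,d\mathcal P(x)$. Then $\mathcal R(\mu)-\E\mathcal R(\mu)\to0$ in probability, uniformly over $\mu\in[B^{-d},B^d]$.
\end{prop}

\subsection{Notation}

Let $K=(e^{-c|X_i-X_j|})_{ij}$, $M=K^{-1}$, $\alpha=M\mathbf Y$ and $w(x)=M(e^{-c|x-X_j|})_j$, where $\mathbf Y$ is the vector of labels. Then $\algo_c(x)=\sum_j\alpha_je^{-c|x-X_j|}=\sum_jw_j(x)Y_j$. For any positive definite kernel with unit diagonal, deleting sample $j$ replaces $\alpha$ by
\begin{equation}\label{eq:delete}
\alpha-\frac{\alpha_j}{M_{jj}}Me_j,\qquad\text{and }M_{jj}\ge1 .
\end{equation}
Indeed, this vector has $j$th entry zero and fits all the other labels.

For $d\ge2$, Appendix~\ref{app:kernel} shows that
\begin{equation}\label{eq:diag}
K\succeq\diag(D_i),\qquad |w_j(x)|\le3D_j^{-1/2}e^{-\gamma c|x-X_j|},
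\end{equation}
where $D_i=\frac14\min\{1,cr_i/(8\sqrt d)\}^{3/2}$ and $\gamma=1/(3d+3)$. For $|Y|\le1$, the first inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:norm}
\sum_iD_i\alpha_i^2\le\|\algo_c\|_c^2=\mathbf Y^\top M\mathbf Y\le\sum_iD_i^{-1},\qquad \|\alpha\|_1\le\sum_iD_i^{-1}.
\end{equation}
Appendix~\ref{app:sep} shows that, for $c\ge8\sqrt d/h$,
\begin{equation}\label{eq:sep}
\E[D_i^{-k}\mid X_i]\le2\cdot4^k\quad(0<k\le d/3),\qquad \sum_iD_i^{-1}\le21n ,
\end{equation}
where the second bound holds with high probability for all such $c$ at once.

\subsection{First Method: Symmetry of Increments}

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
By Appendix~\ref{app:kernel}, $c\|f\|_c^2$ decreases, as $c\downarrow0$, to a squared Hilbert seminorm $|f|_0^2$. For this seminorm the functional $f\mapsto f(x+u)-f(x)$ has norm at most $\sqrt{2|u|}$. Let $c\le c_+=b/h$. Since $\algo_c$ has minimal norm, \eqref{eq:norm} and \eqref{eq:sep} give
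\[
|\algo_c|_0^2\le c\|\algo_c\|_c^2\le c\|\algo_{c_+}\|_c^2\le c_+\|\algo_{c_+}\|_{c_+}^2\le21nb/h .
\]
So it suffices to treat the deterministic class $\mathcal F=\{f:|f|_0^2\le21nb/h\}$.

Let $\psi(v)=\min\{1,(1+v/\epsilon)_+\}$. Then $\psi(v)\le\one\{v>-\epsilon\}$ and $\psi(v)+\psi(-v)\ge1$. Define
\[
\Psi_u(f)=\E\Big[\one\{\zeta\ne0\}\,\psi\big(\zeta\cdot(f(X+u)-f(X))\big)\Big],
\]
and let $\widehat\Psi_u(f)$ be its empirical version. Let $\rho_\pm$ be the sub-density of $X$ on the event $\{\zeta=\pm1\}$. Substituting $x\mapsto x+u$ in $\Psi_{-u}$ gives, for every $f$,
\[
\Psi_u(f)+\Psi_{-u}(f)\ge\sum_\pm\int\min\{\rho_\pm(x),\rho_\pm(x+u)\}\,dx .
\]
The right side tends to $q$ as $u\to0$. Hence $\E_U\Psi_U(f)\ge q/2-o(1)$, uniformly in $f$.

For $|u|\le rh$, symmetrization, contraction and the Rademacher bound for a Hilbert ball give
\[
\E\sup_{f\in\mathcal F}\big(\Psi_u(f)-\widehat\Psi_u(f)\big)\le\frac2\epsilon\sqrt{\frac{21nb}h}\sqrt{\frac{2rh}n}<0.13q .
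\]
The same bound holds for the mean of $\sup_{\mathcal F}\E_U(\Psi_U-\widehat\Psi_U)$, which concentrates by the bounded differences inequality. Thus, with high probability, $\E_U\widehat\Psi_U(f)\ge q/3$ for all $f\in\mathcal F$. Take $f=\algo_c$ and use $\algo_c(X_i)=Y_i$.
\end{proof}

\subsection{Second Method: Control of the Other Samples}

The idea that very narrow kernels act like the nearest neighbor rule is well known; see for example \cite{PSW}. We need a quantitative version at the scale $c\asymp n^{1/d}$.

\begin{proof}[Proof of Proposition~\ref{prop:narrow}]
Put $\sigma=qh/8$, so that $c\sigma\ge12.5d/q$, and let $I=\{i:r_i\ge\sigma\}$. By Lemma~\ref{lem:sep}, $|I^c|\le0.13qn$ with high probability. Let $\beta_i=\sum_{j\ne i}|\alpha_j|e^{-c|X_i-X_j|}$.

Fix $j$. The points indexed by $I\setminus\{j\}$ are at distance at least $\sigma$ from $X_j$ and from each other. By comparing volumes, at most $(2l+3)^d\le5^{ld}$ of them have distance to $X_j$ in $[l\sigma,(l+1)\sigma)$, for each $l\ge1$. Therefore
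\[
\sum_{i\in I}\beta_i\le\|\alpha\|_1\sum_{l\ge1}(5^de^{-c\sigma})^l\le42n\,5^de^{-c\sigma}.
\]
So the number of $i\in I$ with $\beta_i\ge\frac12e^{-c\sigma/2}$ is at most $84n\,5^de^{-c\sigma/2}\le84ne^{-9/q}\le qn/8$. For any other $i\in I$ and $|u|\le\sigma/4$, the bound $|\alpha_i-Y_i|\le\beta_i$ gives
\[
\big|e^{c|u|}\algo_c(X_i+u)-Y_i\big|\le(1+e^{2c|u|})\beta_i<1.\qedhere
\]
\end{proof}

\subsection{Third Method: Reduction to a Poisson Sample}

Set $R_1=\log^2d$, $R_2=d^{3/4}$ and $R_3=d^4$. Let $\mathbb T$ be the torus obtained from the cube $[-2R_3,2R_3)^d$. Appendix~\ref{app:poisson} defines a radial function $\tilde k$, supported in $|z|\le R_3$ and positive definite on $\mathbb T$, such that
\begin{equation}\label{eq:trunc}
\tilde k(0)=1,\qquad 0\le e^{-|z|}-\tilde k(z)\le e^{-d^4/3}.
\end{equation}
Let $\Pi$ be a Poisson process on $\mathbb T$ of intensity $\theta=\mu/(d!\,\omega_d)$, with i.i.d.\ labels in $[-1,1]$ of mean $\bar y$. Since $2^d/d!\le\omega_d\le2^d$, its mean number of points $\bar N$ lies in $[1,d^{5d}]$ for large $d$. Let $\tilde f$ be its $\tilde k$-interpolant. Define $m$, $R$ and $\tilde\Delta$ like $m$, $R$ and $\Delta$ above, using $\tilde f$, $x=0$, $c=1$, and $\bar y$ in place of $f_0(x)$.

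We call a quantity \emph{negligible} if it is $O(d^{-k})$ for every fixed $k$, uniformly in $\mu\in[B^{-d},B^d]$ and in the law of the labels. Appendix~\ref{app:poisson} proves the following.

\begin{lem}\label{lem:poisson}
The quantities $\Prob(|\tilde\Delta|>d^{-3})$ and $\sup_{r\le R_1}\Prob(|\tilde\Delta|>d^{-3},R\le r)/p(r)$ are negligible. If $1\le\mu\le d^2$, then $\Prob(|\tilde\Delta|>3d^{-3})\le d^{-2d+o(d)}$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:spike}]
Write $Y_i=G(X_i,V_i)$, where $G$ is the conditional quantile function and the $V_i$ are independent and uniform. Almost every $x\in\Omega$ is both a density point of $\Omega$ and a Lebesgue point of the map $x\mapsto G(x,\cdot)\in L^1[0,1]$. Fix such an $x$, and put $Z_i=c(X_i-x)$ and $Y_i'=G(x,V_i)$.

The pairs $(Z_i,Y_i')$ with $Z_i$ in the cube converge in total variation to $\Pi$, with $\bar y=f_0(x)$. We couple them to equal $\Pi$ with high probability. Moreover $\iota=\max|Y_i-Y_i'|$, taken over these points, tends to zero in probability.

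Let $\tilde\alpha$ be the coefficients of $\tilde f$, and define $g(z)=\sum_j\tilde\alpha_je^{-|z-Z_j|}$ on $\R^d$. Put
\[
W_1=1+\|\tilde\alpha\|_1,\qquad W_2=\sum_{j\le n}D_j^{-1/2}e^{-\gamma|Z_j|/2}.
\]
We have $\E W_1=O(\bar N)$ by \eqref{eq:torusmoments} below, and $\E W_2=O(\mu(2/\gamma)^d)$ by \eqref{eq:sep}. Both means are $d^{O(d)}$, so $W_1,W_2\le e^{d^2}$ outside an event of probability $e^{-d^2/2}$.

For $|z|\le R_3$, the support of $\tilde k(z-\cdot)$ does not wrap around the torus, so $|g(z)-\tilde f(z)|\le W_1e^{-d^4/3}$. Hence $|Y_j-g(Z_j)|\le W_1e^{-d^4/3}+\iota$ when $|Z_j|\le R_3$. For every $j$ we also have $|Y_j-g(Z_j)|\le W_1$. Since $g$ is a combination of kernels centered at sample points, it is its own interpolant:
\[
\algo_c(x)-g(0)=\sum_jw_j(x)\big(Y_j-g(Z_j)\big).
\]
The decay bound in \eqref{eq:diag} now gives
\[
|\algo_c(x)-\tilde f(0)|\le(1+3W_2)\Big(W_1e^{-d^4/3}+W_1e^{-\gamma R_3/2}+\iota\Big),
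\]
where $\gamma R_3/2\ge d^3/12$. Either the nearest points in the two models coincide, or both spike terms are at most $2e^{-2R_3}$. Thus $|\Delta-\tilde\Delta|\le d^{-3}$ with probability at least $1-e^{-d^2/2}-o(1)$. For $r\ge1/d$, both $p(r)/d$ and $d^{-3d/2}$ are much larger than $e^{-d^2/2}$, so Lemma~\ref{lem:poisson} gives all three claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
Constants in this proof may depend on $d$, $B$ and $\psi$. By \eqref{eq:delete} and \eqref{eq:diag}, deleting sample $j$ changes $\algo_c$ in $L^1(\mathcal P)$ by at most $3|\alpha_j|D_j^{-1/2}\mu\gamma^{-d}/n$. By \eqref{eq:norm},
\[
\sum_j\alpha_j^2/D_j\le\Big(\sum_jD_j^{-4}\Big)^{1/2}\sum_jD_j^{-1},
\]
and the right side has mean $O(n^{3/2})$ by \eqref{eq:sep}. The Efron--Stein inequality gives $\operatorname{Var}\mathcal R(\mu)=O(n^{-1/2})$ for each $\mu$.

For $c\le c'$, minimality and \eqref{eq:compare} below give
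\[
\|\algo_{c'}\|_c^2\le\frac{c'}c\|\algo_{c'}\|_{c'}^2\le\frac{c'}c\|\algo_c\|_{c'}^2\le\Big(\frac{c'}c\Big)^{d+1}\|\algo_c\|_c^2 .
\]
The difference $\algo_{c'}-\algo_c$ vanishes on the sample, so it is orthogonal to $\algo_c$ for $\|\cdot\|_c$. Using \eqref{eq:compare} again, we get with high probability
\[
\|\algo_{c'}-\algo_c\|^2_{L^2(\mathcal P)}\le\frac\mu n\|\algo_{c'}-\algo_c\|_c^2\le21\mu\big((c'/c)^{d+1}-1\big).
\]
On this event $\mathcal R$ has a modulus of continuity in $\mu$ that does not depend on $n$. Since $\mathcal R$ is bounded, so does $\E\mathcal R$, up to $o(1)$. A finite net of values of $\mu$ completes the proof.
\end{proof}

\subsection{Combining the Methods}

Fix $q\in(0,1]$ and $r\le q/32$, and let $U$ be uniform on $B(0,rh)$. By Lemma~\ref{lem:sep}, with high probability the balls $B(X_i,rh)$ become disjoint after we discard $0.13qn$ of them. Then, for every measurable set $W$,
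\begin{equation}\label{eq:pack}
\frac1n\sum_i\Prob_U(X_i+U\in W)\ge0.3q\quad\Longrightarrow\quad\|\rho\|_\infty|W|\ge\frac q6\,r^d .
\end{equation}
Also, for any fixed bounded measurable $G$, continuity of translation in $L^1_{\rm loc}$ gives
\begin{equation}\label{eq:transl}
\frac1n\sum_i\E_U|G(X_i+U)-G(X_i)|\to0\quad\text{in probability}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\zeta=Y\one\{X\in A,\,Yf_0(X)<0\}$ and $W=\{x\in A:f_0(x)\algo_c(x)<0\}$. Then $\mathcal E(\algo_c)\ge\tau\kappa\|\rho\|_\infty|W|$. By \eqref{eq:transl} with $G=\one_A\operatorname{sign}f_0$, the inequality $\zeta_i\algo_c(X_i+U)>0$ implies $X_i+U\in W$ for all but a vanishing fraction of the pairs $(i,U)$.

For $d\ge2$, we combine \eqref{eq:pack} with Proposition~\ref{prop:wide} (taking $\epsilon=1$) and with Proposition~\ref{prop:narrow}. For any fixed $b\ge8\sqrt d$, this gives
\begin{equation}\label{eq:ends}
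\mathcal E(\algo_c)\ge\frac{\tau\kappa q}6\times
\begin{cases}(10^{-4}q^2/b)^d&\text{for all }c\le b/h,\\ (q/32)^d&\text{for all }c\ge100d/(q^2h).\end{cases}
\end{equation}
Take $b=100d/q^2$.

For $d=1$, between consecutive sample points $X_i<X_j$ we have
\[
\algo_c(x)=\frac{Y_i\sinh c(X_j-x)+Y_j\sinh c(x-X_i)}{\sinh c(X_j-X_i)},
\]
and beyond the extreme points $\algo_c$ is a decaying exponential. Its sign is therefore the label of the nearest point, and \eqref{eq:pack} applies with $r=q/32$.
\end{proof}

In the next two proofs, $o(1)$ and $O(\cdot)$ refer to $d\to\infty$, and $\delta=d^{-2}$.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Use \eqref{eq:ends} with $A=\Omega$, $\kappa=1$, $q=\eta$, $\tau=1-2\eta$ and $b=10^{-4}\eta^2d/(2eL)$. Since $(e/d)^d\ge1/d!$, both bounds exceed $\Gamma_d$ for large $d$. The remaining bandwidths have $ch\asymp d$, so $\mu\in[B^{-d},B^d]$ for some $B=B(\eta)$.

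\emph{Lower bound.} Write $\bar m=|m|=\tau\mu/(1+\mu)$, and let
\[
r(\mu)=\log\frac{1+\bar m}{\bar m+2\delta}.
\]
This is decreasing in $\mu$ and lies in $[L/2,2\log d]$. If $Y_{(1)}=-s(x)$, $R\le r(\mu)$ and $|\Delta|\le\delta$, then $s(x)\algo_c(x)\le-\delta$. For almost every $x$, the Lebesgue density theorem gives
\[
\lim_n\Prob\big(Y_{(1)}=-s(x),\ R\le r\big)=\eta(1-e^{-p(r)}),
\]
and $p(r(\mu))=o(1)$. By Proposition~\ref{prop:spike}(b),
\[
\liminf_n\Prob\big(s(x)\algo_c(x)\le-\delta\big)\ge(1-o(1))\,\eta\,p(r(\mu)).
\]
Now apply Fatou's lemma, and then Proposition~\ref{prop:unif} with $\psi(x,v)=\min\{1,(-s(x)v/\delta)_+\}$. With high probability, for all $\mu\in[B^{-d},B^d]$,
\[
\mathcal E(\algo_c)\ge(1-o(1))\,\tau\eta\,\frac{\mu\,r(\mu)^d}{d!}.
\]

It remains to minimize over $\mu$. For $\mu\ge d^{2/3}$ we have $r(\mu)=L+\log\big(1+\frac1{(1+\tau)\mu}\big)+O(\delta)$, so
\begin{equation}\label{eq:curve}
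\mu\,r(\mu)^d=(1+o(1))\,L^d\mu e^{\mu_*/\mu}\ge(1-o(1))\,e\mu_*L^d .
\end{equation}
For $1/d\le\mu\le d^{2/3}$, monotonicity of $r$ gives $\mu r(\mu)^d\ge d^{-1}L^de^{\Omega(d^{1/3})}$. For $\mu\le1/d$ we have $r(\mu)\ge\log(d/2)$, so $\mu r(\mu)^d\ge(B^{-1}\log(d/2))^d$. Both exceed $e\mu_*L^d$ for large $d$. Since $\tau\eta e\mu_*L^d/d!=\Gamma_d$, the lower bound follows.

\emph{Upper bound.} Take $\mu=\mu_*$. If $s(x)\algo_c(x)<\delta$ and $|\Delta|\le\delta$, then $Y_{(1)}=-s(x)$ and
\[
R\le\log\frac{1+\bar m}{\bar m-2\delta}=r(\mu_*)+O(\delta).
\]
By Proposition~\ref{prop:spike}(c) and the equality in \eqref{eq:curve},
\[
\limsup_n\Prob\big(s(x)\algo_c(x)<\delta\big)\le(1+o(1))\Gamma_d/\tau+d^{-3d/2}.
\]
The last term is $o(\Gamma_d)$. Integrate over $x$ and apply Proposition~\ref{prop:unif} with $\psi(x,v)=\min\{1,(1-s(x)v/\delta)_+\}$.
\end{proof}

\begin{remark}
Tuning is necessary. By \eqref{eq:ends} with $b=8\sqrt d$, any bandwidth $c=o(n^{1/d})$ has limiting excess error at least $d^{-d/2-o(d)}$, which is about $\sqrt{\Gamma_d}$.
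\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
By linearity, the propositions apply to the labels $Y/H$. Put $L=\log(1/t)$, $A=\{x\in\Omega:|f_0|\ge t+q\}$ and $W=\{x\in\Omega:|\algo_c-f_0|>t\}$.

For small $c$, use Proposition~\ref{prop:wide} with $\zeta=\xi$ and $\epsilon=(1-t)/(2H)$, choosing $b\asymp d$ so that $r=2eL/d$. By \eqref{eq:transl} and \eqref{eq:pack}, $\mathcal P(W)\ge(2eL/d)^d/6$ for all $c\le b/h$. For $c\ge100d/(q^2h)$, the indices given by Proposition~\ref{prop:narrow} satisfy $|\algo_c(X_i+u)|\le2He^{-d}<q$ when $qh/64\le|u|\le qh/32$. Counting those with $X_i\in A$ gives $\mathcal P(W)\ge\frac q6(q/32)^d$. Both bounds exceed $\Gamma_d'$ for large $d$, so again only $\mu\in[B^{-d},B^d]$ remains.

As in the previous proof, Fatou's lemma and Proposition~\ref{prop:unif} reduce the problem to the limiting probability, for fixed $x$, that the error exceeds $t+O(\delta)$. Let $\xi$ be the noise at the nearest point, and put $v=\xi f_0(x)/(1+\mu)$. For almost every $x$, $f_0(X_{(1)})\to f_0(x)$ in probability. Outside the exceptional events of Proposition~\ref{prop:spike}, therefore,
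\[
\xi\big(\algo_c(x)-f_0(x)\big)=e^{-R}-v(1-e^{-R})+O(\delta).
\]
The main term decreases in $v$. For $|v|\le t/2$ it is at least $-t/2$, and it exceeds $t+O(\delta)$ exactly when $R$ is below
\[
r(v)=\log\frac{1+v}{t+v}+O(\delta)=L-\frac{1-t}{t}\,v+O(v^2+\delta).
\]
There are three cases.
\begin{itemize}
\item If $\mu\le q/4$, then $|v|\ge t+q/2$ on $A$, and $R>R_1$ with probability $1-o(1)$. Proposition~\ref{prop:spike}(a) gives $\mathcal P(W)\ge q/2$.
\item If $q/4\le\mu\le d^{2/3}$, then on $A$ we have $v\le-t/(2d^{2/3})$ with probability $\frac12$. Part (b) gives $\mathcal P(W)\ge L^de^{\Omega(d^{1/3})}/d!$, which exceeds $\Gamma_d'$.
\item If $\mu\ge d^{2/3}$, write $\mu=zd(1-t)/(tL)$. Averaging over $\xi$ gives
\[
\E_\xi\,p(r(v))=(1+o(1))\,\frac{1-t}t\cdot\frac{L^{d-1}}{(d-1)!}\cdot z\cosh\frac{f_0(x)}z ,
\]
and part (b) gives $\mathcal P(W)\ge(1-o(1))\Gamma'_d$.
\end{itemize}
Finally, $z\E\cosh(f_0(X)/z)$ is at least $qz\cosh(t/z)$ for all $z$, and at most $2H$ at $z=H$. Its minimizer is therefore bounded away from $0$ and $\infty$, and corresponds to $\mu\asymp d$. At this $\mu$, part (c) and the last display give the upper bound.
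\end{proof}

\appendix

\section{Bounds on the Kernel Matrix}\label{app:kernel}

\subsection{Fourier Form of the Norm}

By the formula for the Poisson kernel \cite{SW},
\[
e^{-c|z|}=\int\lambda_c(\nu)e^{i\nu\cdot z}d\nu,\qquad\lambda_c(\nu)=C_d\,c\,(c^2+|\nu|^2)^{-(d+1)/2}.
\]
If $f(x)=\int\check f(\nu)e^{i\nu\cdot x}d\nu$, then $\|f\|_c^2=\int|\check f|^2/\lambda_c$. Hence, for $c\le c'$,
\begin{equation}\label{eq:compare}
c\|f\|_c^2\le c'\|f\|_{c'}^2\le(c'/c)^{d+1}c\|f\|_c^2,\qquad\|f\|^2_{L^2(\R^d)}\le\|f\|_c^2\int e^{-c|z|}dz .
\end{equation}
The limit of $c\|f\|_c^2$ as $c\downarrow0$ is $|f|_0^2=C_d^{-1}\int|\check f|^2|\nu|^{d+1}$. For this seminorm, the squared norm of $f\mapsto f(x+u)-f(x)$ is at most
\[
C_d\int|e^{i\nu\cdot u}-1|^2|\nu|^{-d-1}d\nu=\lim_{c\downarrow0}\frac{2(1-e^{-c|u|})}c=2|u| .
\]

\subsection{A Diagonal Lower Bound}

Let $\ehat(z)$ be the volume of $B(0,\frac12)\cap B(z,\frac12)$ divided by the volume of $B(0,\frac12)$. Let $S=\chi_2\chi_{d+2}$ be a product of independent chi variables, and put $\varphi(r)=\Prob(S\le r)$. Scale mixtures of $\ehat$ are classical \cite{Gneiting}; we include the short computation that we need.

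\begin{lem}\label{lem:hat}
We have $e^{-|z|}=\E\ehat(z/S)$. For $d\ge2$, also $1/\varphi(r)\le1+4d/r^2$ and $K\succeq\diag(D_i)$.
\end{lem}

\begin{proof}
Let $\phi$ be the standard Gaussian density on $\R^d$, and let $Z$ be a standard normal scalar. Then $\int\min\{\phi(x),\phi(x-2z)\}dx=\Prob(|Z|>|z|)$. Integrating over the level sets of $\phi$, which are balls, shows that the left side equals $\E\ehat(z/\chi_{d+2})$. The product $\chi_2Z$ has characteristic function $(1+t^2)^{-1}$, so $\E\ehat(z/S)=\Prob(\chi_2|Z|>|z|)=e^{-|z|}$.

Next, the inequality $1-e^{-y}\ge y/(1+y)$ and Jensen's inequality give
\[
\varphi(r)=\E\big[1-e^{-r^2/(2\chi_{d+2}^2)}\big]\ge\frac{r^2}{r^2+2d+4}\ge\frac{r^2}{r^2+4d}.
\]

For each $\sigma>0$, the matrix $(\ehat((X_i-X_j)/\sigma))_{ij}$ is a Gram matrix whose $i$th row is $e_i$ when $r_i\ge\sigma$. So it dominates $\diag(\one\{r_i\ge\sigma\})$, and averaging gives $K\succeq\diag(\varphi(cr_i))$. Since $\lambda_c/c$ decreases in $c$, we also have $K\succeq4^{-l}\diag(\varphi(4^lcr_i))$ for every integer $l\ge0$. Average these bounds with weights $2^{-l-1}$. For each $i$, keep only the least $l$ with $4^lcr_i\ge2\sqrt d$. This term is at least $8^{-l}/4\ge D_i$.
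\end{proof}

\subsection{Decay of the Weights}

The next proof uses the exponential conjugation of Combes and Thomas \cite{CT}.

\begin{lem}
For $d\ge2$ and distinct sample points, $|w_j(x)|\le3D_j^{-1/2}e^{-\gamma c|x-X_j|}$.
\end{lem}

\begin{proof}
We may take $c=1$ and $x=0$. Let $b$ be a vector with $|b|=\gamma$. By analytic continuation, the function $k_b(z)=e^{-|z|+b\cdot z}$ has spectral density
\[
\lambda_1(\nu+ib)=\lambda_1(\nu)(1+\vartheta)^{-(d+1)/2},\qquad\vartheta=\frac{2ib\cdot\nu-|b|^2}{1+|\nu|^2}.
\]
Since $|\vartheta|\le2\gamma$, the last factor differs from $1$ by at most $(1-2\gamma)^{-(d+1)/2}-1\le\frac12$.

Put $v_j=w_j(0)e^{b\cdot X_j}$. The equations defining $w(0)$ become $\sum_jk_b(X_i-X_j)v_j=k_b(X_i)$. Multiply by $v_i$, sum over $i$, and write both sides as Fourier integrals. Using Cauchy--Schwarz and $\int\lambda_1=1$ on the right, we obtain
\[
\tfrac12v^\top Kv\le\sum_{i,j}v_ik_b(X_i-X_j)v_j=\sum_iv_ik_b(X_i)\le\tfrac32(v^\top Kv)^{1/2}.
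\]
Hence $D_jv_j^2\le v^\top Kv\le9$. Choose $b$ in the direction of $X_j$.
\end{proof}

\section{Bounds on Separation}\label{app:sep}

Since $\Prob(r_i<rh\mid X_i)\le r^d$, we have $\E[\max\{1,h/r_i\}^a\mid X_i]\le d/(d-a)$ for $0<a<d$. This gives the first part of \eqref{eq:sep}. The second part follows from the next lemma, a variant of the separation estimates in \cite{RZ}.

\begin{lem}\label{lem:sep}
For fixed $r\le1$, $\#\{i:r_i<rh\}\le(r^d+o_\Prob(1))n$. For $d\ge2$, $\sum_i\max\{1,h/r_i\}^{3/2}\le(5+o_\Prob(1))n$.
\end{lem}

\begin{proof}
For $g\ge0$ supported in $[0,1]$, the statistic $T_g=\frac1n\sum_{i\ne j}g(|X_i-X_j|/h)$ has mean at most $I_g=\int_0^1g(y)\,d(y^d)$. Suppose that $g$ is bounded. Terms with disjoint index pairs are independent. The $O(n^3)$ products sharing one index have mean $O(n^{-2})$, and the $O(n^2)$ products sharing both have mean $O(n^{-1})$. So $\operatorname{Var}T_g=O(1/n)$, and $T_g\le I_g+o_\Prob(1)$. Truncation and Markov's inequality extend this to every $g$ with $I_g<\infty$. Apply it to $g=\one_{[0,r]}$, and to $g(y)=y^{-3/2}$, for which $I_g\le4$.
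\end{proof}

\section{The Poisson Model}\label{app:poisson}

Define $\tilde k(z)=\E\ehat(z/\min\{S,R_3\})$. It is a mixture of overlaps of balls in $\mathbb T$, so it is positive definite there. Since $2S\le\chi_2^2+\chi_{d+2}^2$, we have $\Prob(S>R_3)\le2^{(d+4)/2}e^{-R_3/2}$, which gives \eqref{eq:trunc} for large $d$.

In this appendix, $X_j,Y_j,r_j,K,M,\alpha$ refer to $\Pi$ and $\tilde k$, and $N$ is the number of points. For a function $G(x)=G(x,\Pi)$ that is invariant under joint translations, write
\[
\E^\circ G=\bar N^{-1}\,\E\sum_iG(X_i).
\]
We use two standard facts \cite[Theorems 4.1, 4.4 and 18.7]{LP}. The Mecke formula says that $\E^\circ G$ is the mean of $G(0)$ after an independently labeled point is added at $0$; there is an analogous formula for sums over pairs. Combined with it, the Poincar\'e inequality reads
\begin{equation}\label{eq:poincare}
\operatorname{Var}Z\le\E\sum_j(Z-Z^{(j)})^2 ,
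\end{equation}
where $Z\in L^2$ is a function of $\Pi$ and $Z^{(j)}$ is its value after deleting point $j$.

\subsection{Typical Points}

Split the mixture defining $\tilde k$ according to whether $S\le R_2$. As in Lemma~\ref{lem:hat}, the matrix of the first part dominates $\diag(\varphi_j)$, where $\varphi_j=\varphi(\min\{r_j,R_2\})$. The second part has nonnegative Fourier coefficients on $\mathbb T$, so it dominates its constant term. Thus
\begin{equation}\label{eq:rankone}
K\succeq\diag(\varphi_j)+\frac{\mu'}{\bar N}\one\one^\top,\qquad \mu'=\theta\int_{|z|>R_2}\tilde k .
\end{equation}
By \eqref{eq:trunc}, $1-\mu'/\mu$ is negligible.

We have $p(r)\le(eBr/d)^d$. Together with $1/\varphi(r)\le1+4d/r^2$ and the argument for \eqref{eq:norm}, this gives, for each fixed $k$,
\begin{equation}\label{eq:torusmoments}
\E\sum_j\varphi_j^{-k}=O(\bar N),\qquad\|\alpha\|_1\le\sum_j\varphi_j^{-1}.
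\end{equation}
Both $p(R_2)$ and $1-\varphi(R_2)\le\Prob(\chi_{d+2}^2>4d)+e^{-\sqrt d/8}$ are negligible. By Cauchy--Schwarz, so is $\epsilon_1=\bar N^{-1}\E\sum_j(\varphi_j^{-1}-1)$.

Let $\mathbf k_x=(\tilde k(x-X_j))_j$ and $\Sigma(x,x')=\tilde k(x-x')-\mathbf k_x^\top M\mathbf k_{x'}$. If a point $(u,y)$ is added, block inversion shows that its coefficient is $(y-\tilde f(u))/\Sigma(u,u)$, and that the interpolant becomes
\begin{equation}\label{eq:add}
\tilde f(\cdot)+(y-\tilde f(u))\,\Sigma(\cdot,u)/\Sigma(u,u).
\end{equation}
Applying \eqref{eq:rankone} to the enlarged configuration gives $\varphi(\min\{\operatorname{dist}(u,\Pi),R_2\})\le\Sigma(u,u)\le1$.

Call a location $u$ \emph{typical} if $\operatorname{dist}(u,\Pi)>R_2$ and $|\tilde f(u)-m|\le d^{-7}$.

\begin{lem}\label{lem:typical}
The probability that a given location is not typical is negligible.
\end{lem}

\begin{proof}
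Let $\alpha^0=\mathbf Y-m\one$ and $\sigma^2=\E(Y-m)^2\le4$. Note that $\bar y-m=m/\mu$. By \eqref{eq:rankone},
\[
\mathbf Y^\top M\mathbf Y=\sup_v\big(2v^\top\alpha^0+2m\,v^\top\one-v^\top Kv\big)\le\sum_j\frac{(\alpha_j^0)^2}{\varphi_j}+\frac{m^2\bar N}{\mu'}.
\]
The Mecke formula gives $\E\,\mathbf Y^\top\alpha^0=\bar N(\sigma^2+m^2/\mu)$ and $\E\,(\alpha^0)^\top K\alpha^0\le\bar N(\sigma^2+m^2/\mu)$. Expanding the square, we obtain
\[
\bar N^{-1}\E\,(\alpha-\alpha^0)^\top K(\alpha-\alpha^0)\le4\epsilon_1+\frac{m^2}\mu\Big(\frac\mu{\mu'}-1\Big).
\]
This is negligible because $m^2\le\mu$. By \eqref{eq:rankone} and the Mecke formula,
\[
\E\Big[\one\{\operatorname{dist}(0,\Pi)>R_2\}\Big(\frac{Y-\tilde f(0)}{\Sigma(0,0)}-(Y-m)\Big)^2\Big]
\]
is negligible too, where $Y$ is an independent label. On the indicated event $1-\Sigma(0,0)$ is negligible, and the complement has probability at most $p(R_2)$. Markov's inequality finishes the proof.
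\end{proof}

\begin{proof}[Proof of the first part of Lemma~\ref{lem:poisson}]
If $0$ is typical, then $|\tilde\Delta|\le d^{-7}+2e^{-R_2}$. This gives the first claim.

Now suppose that $0$ and $u$ are both typical, where $|u|\le R_1$. Then
\[
|\Sigma(0,u)-\tilde k(u)|^2\le(1-\Sigma(0,0))(1-\Sigma(u,u))
\]
is negligible. By \eqref{eq:add}, adding $(u,y)$ makes the value at $0$ equal to $m+(y-m)e^{-|u|}+O(d^{-7})$. The Mecke formula, applied to the nearest point, now gives
\[
\Prob(|\tilde\Delta|>d^{-3},R\le r)\le2p(r)\,\Prob(0\text{ is not typical}).\qedhere
\]
\end{proof}

\subsection{From Variance to Tails}

The next lemma iterates the Poincar\'e inequality, following an idea of Gromov and Milman \cite{GM}.

\begin{lem}\label{lem:tail}
Let $Z\in L^2$ satisfy $\Prob(|Z|>\delta)\le\frac12$, and let $V\ge\sum_j(Z-Z^{(j)})^2$. For every integer $l\ge0$,
\[
\E\big(|Z|-(2l+1)\delta\big)_+^2\le2^{-l}\delta^2+4\,\E\big[V\one\{V>\delta^2/4\}\big].
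\]
\end{lem}

\begin{proof}
Let $a(y)=\E(|Z|-y)_+^2$, and let $b$ denote the last expectation in the statement. For $y\ge\delta$, the variable $(|Z|-y)_+$ vanishes with probability at least $\frac12$, so $a(y)$ is at most twice its variance. If $V\le\delta^2/4$ and $|Z|\le y-\delta$, no deletion changes this variable. Hence \eqref{eq:poincare} gives
\[
a(y)\le\tfrac12\delta^2\,\Prob(|Z|>y-\delta)+2b .
\]
So $a(\delta)\le\delta^2/2+2b$, and Markov's inequality gives $a(y)\le a(y-2\delta)/2+2b$ for $y\ge3\delta$. Induct on $l$.
\end{proof}

\subsection{Control of the Far Field}

From now on $1\le\mu\le d^2$. Let $k_{\rm f}(z)=\tilde k(z)\one\{|z|>R_1\}$, whose maximum is at most the negligible quantity $e^{-R_1}$. Define the \emph{far field} $F(x)=\sum_j\alpha_jk_{\rm f}(x-X_j)$.

\begin{lem}\label{lem:far}
For large $d$, both $\Prob(|F(0)-m|>d^{-3})$ and $\E^\circ\one\{|F-m|>d^{-3}\}$ are at most $d^{-2d}$.
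\end{lem}

The idea is that large coefficients require a large far field, while a large far field requires much larger coefficients. This yields an inequality that bounds the large coefficients by a small multiple of themselves.

\begin{proof}
\emph{Step 1: the far field is controlled by its sensitivity.} Let $a(x)=M(k_{\rm f}(x-X_l))_l$, and define
\[
V(x)=\sum_j\alpha_j^2a_j(x)^2,\qquad V^*=V\one\{V>d^{-12}/4\},\qquad T=\big(|F-m|-d^{-3}/2\big)_+^2 .
\]
By \eqref{eq:delete}, $V(x)$ bounds the sum of the squared changes of $F(x)$ under deletions.

If $0$ is typical, then $F(0)=\tilde f(0)$. If we then add any point $(0,y)$ with $|y|\le1$, the far field at $0$ becomes $y-(y-\tilde f(0))/\Sigma(0,0)$. Both values are within $d^{-6}$ of $m$. So Lemma~\ref{lem:tail} applies to $F(0)-m$, with or without the added point; square integrability follows from \eqref{eq:torusmoments}. Taking $\delta=d^{-6}$ and $l=d^2$ gives
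\begin{equation}\label{eq:TV}
\E T(0)\le2^{-d^2}+4\,\E V^*(0),\qquad\E^\circ T\le2^{-d^2}+4\,\E^\circ V^* .
\end{equation}

\emph{Step 2: a good event.} Put $J=120$. Let $\mathcal G$ be the event that every point $X_j$ satisfies three conditions:
\begin{itemize}
\item $r_j\ge d^{-J}$;
\item fewer than $J$ other points lie within distance $JR_1$ of $X_j$;
\item $\sum_lk_{\rm f}(X_j-X_l)\le d^3$.
\end{itemize}
Let $\mathcal G_0$ be the intersection of $\mathcal G$ with $\{\sum_lk_{\rm f}(X_l)\le d^3\}$. Since $\E\exp\sum_lk_{\rm f}(X_l)\le e^{2\mu}$ and $p(JR_1)\le d^{-d/2}$,
\[
\Prob(\mathcal G_0^c)\le(\bar N+1)\big(p(d^{-J})+p(JR_1)^J+e^{-d^3/2}\big)=O(d^{-55d}).
\]
In all cases $V(x)\le|\alpha|^2|a(x)|^2\le N^2\|M\|^4$. So both $V(0)$ and $\sum_iV(X_i)$ are at most $\Xi=N^3\sum_j\varphi_j^{-4}$. By \eqref{eq:torusmoments},
\[
\E\,\Xi^2\le(\E N^{15})^{1/2}\Big(\E\sum_j\varphi_j^{-16}\Big)^{1/2}=O(\bar N^8)=O(d^{40d}).
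\]
By Cauchy--Schwarz, the event $\mathcal G_0^c$ contributes at most $d^{-3d}$ to each of $\E V^*(0)$ and $\E^\circ V^*$.

\emph{Step 3: matrix bounds on $\mathcal G$.} Let $K_{\rm f}$ be the matrix of $k_{\rm f}$, and put $K_{\rm n}=K-K_{\rm f}$ and $Q=d^{2J+2}$. By \eqref{eq:rankone}, $\|M\|\le Q/2$. Join two points if their distance is at most $R_1$. The components of this graph have at most $J$ points, and $K_{\rm n}$ is block diagonal over them. Each block is within $Je^{-R_1}$ in norm of a principal submatrix of $K$. Hence $\|K_{\rm n}\|\le J$ and $\|K_{\rm n}^{-1}\|\le Q$.

Every column of $K_{\rm f}$ has Euclidean norm at most $(d^3e^{-R_1})^{1/2}$. Since $K_{\rm f}MK_{\rm n}=K_{\rm n}-K_{\rm n}MK_{\rm n}=K_{\rm n}MK_{\rm f}$, we have
\[
(MK_{\rm f})^\top=K_{\rm n}MK_{\rm f}K_{\rm n}^{-1}.
\]
Each column of $K_{\rm n}^{-1}$ has at most $J$ nonzero entries. It follows that every row and every column of $MK_{\rm f}=(a_j(X_i))_{j,i}$ has norm at most
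\[
\epsilon=J^2Q^2(d^3e^{-R_1})^{1/2},
\]
which is negligible.

\emph{Step 4: the large coefficients.} Let $\mathcal L=\{j:\alpha_j^2>36JQ^2\}$, and put
\[
\Phi=\bar N^{-1}\,\E\Big[\one_{\mathcal G}\sum_{j\in\mathcal L}\alpha_j^2\Big]<\infty .
\]
If $|a(x)|\le\epsilon$, the indices outside $\mathcal L$ contribute at most $36JQ^2\epsilon^2\le d^{-12}/8$ to $V(x)$. Hence
\begin{equation}\label{eq:large}
V^*(x)\le2\sum_{j\in\mathcal L}\alpha_j^2a_j(x)^2 .
\end{equation}
On $\mathcal G$, the column bound lets us apply this at every $x=X_i$. Summing over $i$ and using the row bound gives
\begin{equation}\label{eq:VPhi}
\E^\circ V^*\le2\epsilon^2\Phi+d^{-3d}.
\end{equation}

In the other direction, $(K_{\rm n}\alpha)_i=Y_i-F(X_i)$ and $|F|\le2+\sqrt T$. So on $\mathcal G$, each component $\mathcal C$ satisfies
\[
\sum_{j\in\mathcal C}\alpha_j^2\le18JQ^2+2Q^2\sum_{i\in\mathcal C}T(X_i).
\]
If $\mathcal C$ meets $\mathcal L$, then $18JQ^2$ is at most half of the left side. Therefore $\Phi\le4Q^2\,\E^\circ T$. With \eqref{eq:TV} and \eqref{eq:VPhi}, this gives
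\[
\Phi\le4Q^2\,\E^\circ T\le32Q^2\epsilon^2\Phi+4Q^2\big(2^{-d^2}+4d^{-3d}\big).
\]
Since $32Q^2\epsilon^2\le\frac12$ for large $d$, both $\Phi$ and $\E^\circ T$ are at most $d^{-3d+O(1)}$.

\emph{Step 5: the test point.} On $\mathcal G_0$ we have $|a(0)|\le\epsilon$, and Cauchy--Schwarz gives $a_j(0)^2\le d^3\sum_lM_{jl}^2k_{\rm f}(X_l)$. By \eqref{eq:large},
\[
\E V^*(0)\le d^{-3d}+2d^3\,\E\Big[\one_{\mathcal G}\sum_{j\in\mathcal L}\alpha_j^2\sum_lM_{jl}^2\,k_{\rm f}(x-X_l)\Big]\quad\text{at }x=0 .
\]
By stationarity, the last expectation does not depend on $x$. The average of $k_{\rm f}$ over $\mathbb T$ is at most $\mu/\bar N$, so averaging over $x$ bounds this expectation by $\mu Q^2\Phi$. By \eqref{eq:TV}, $\E T(0)\le d^{-3d+O(1)}$. Both claims now follow from Markov's inequality.
\end{proof}

\begin{proof}[Proof of the second part of Lemma~\ref{lem:poisson}]
Call $X_j$ exceptional if $r_j\le R_1$ or $|F(X_j)-m|>d^{-3}$. By stationarity and Lemma~\ref{lem:far}, the mean number of exceptional points in $B(0,R_1)$ is at most $p(R_1)(p(R_1)+d^{-2d})$. The probability that this ball contains two or more points is at most $p(R_1)^2$, and $p(R_1)=d^{-d+o(d)}$. So, outside an event of probability $d^{-2d+o(d)}$, we have $|F(0)-m|\le d^{-3}$, and the ball is either empty or contains a single point $X_j$, which is not exceptional.

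In the first case, $\tilde f(0)=F(0)$ and the spike term is at most $2e^{-R_1}$. In the second case, $\alpha_j=Y_j-F(X_j)$, so
\[
\tilde f(0)=F(0)+\big(Y_j-F(X_j)\big)\tilde k(X_j).
\]
In both cases $|\tilde\Delta|\le3d^{-3}$.
\end{proof}

\end{document}
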